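\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}

\begin{document}
\sloppy

\title{A Short Proof of the Girth-Based Reconstruction Guarantee for Binary Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The girth of a binary measurement matrix is an easily computed parameter that can certify its performance in compressed sensing.
For matrices with uniform column weight, Liu and Xia bounded the share of the $l_1$-norm that one entry of a nullspace vector can carry, and deduced reconstruction guarantees for basis pursuit.
Their proof iterates identities along a local tree, separates positive from negative entries, and treats four parity cases.
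In this paper, we obtain the same theorem from one weighted sum of the rows of the matrix.
The weights are chosen so that all entries of the sum but one have the same absolute value, and the triangle inequality then gives the bound.
The same sum extends the bound to vectors outside the nullspace, with an optimal error coefficient that does not depend on the size of the matrix.
\end{abstract}

\section{Introduction}\label{intro}
Suppose that a signal $\vx\in\mathbb{R}^n$ is observed through $\vy=H\vx$, where $H$ is an $m\times n$ measurement matrix.
\emph{Compressed sensing} \cite{crt,dono} seeks to recover $\vx$ with $m$ much smaller than $n$ when $\vx$ is \emph{$k$-sparse}, i.e., has no more than $k$ nonzero entries, or is close to such a vector.
The usual estimate is a solution $\hat{\vx}$ of the \emph{basis pursuit} problem
\begin{equation}\label{bp}
\min \|\vz\|_1\quad \mbox{s.t.}\quad H\vz=\vy .
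\end{equation}
Its success is governed by the \emph{nullspace property} \cite{xh}, which asks that no nonzero vector in the nullspace of $H$ be concentrated on $k$ coordinates.

For binary matrices, this property can be approached through coding theory.
Dimakis, Smarandache, and Vontobel \cite{dsv} transferred guarantees for linear programming (LP) decoding of LDPC codes to basis pursuit, and girth served as a certificate of good performance in \cite{dsv,ktdh}.
The underlying tool goes back to Tanner's tree bound on the minimum distance \cite{tanner}, which was carried over to pseudoweights in \cite{ks,xf}.

Liu and Xia \cite{lx} obtained more by working with the real nullspace directly.
Their main theorem \cite[Th.~3]{lx} states that if $H$ has uniform column weight $\gamma\ge2$ and girth $g\ge6$, then $H\vw=\boldsymbol{0}$ implies
\begin{equation}\label{introbound}
\|\vw\|_1\;\ge\;2\sum_{u=0}^{t+1}(\gamma-1)^u\,\|\vw\|_\infty,
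\quad t\triangleq\Big\lfloor\frac{g-6}{4}\Big\rfloor .
\end{equation}
Hence (\ref{bp}) recovers all $k$-sparse signals with $k<\sum_{u=0}^{t+1}(\gamma-1)^u$.
Lotfi and Vidyasagar \cite{lv} quote (\ref{introbound}) without a new proof and apply it to noisy measurements.
The tree method is pursued further in the journal paper \cite{lxf}. We have not had access to its text, so our comparisons refer to the proof in \cite{lx}.

In this paper, we prove (\ref{introbound}) by exhibiting one vector.
Let $C_0$ denote the constant in (\ref{introbound}).
For each position $i$, we give a linear combination of the rows of $H$ whose $i$-th entry is $C_0-1$ and whose other entries are all $\pm1$.
A nullspace vector is orthogonal to it, so $(C_0-1)|w_i|\le\sum_{j\ne i}|w_j|$, which is (\ref{introbound}).

Certifying a nullspace inequality by a combination of rows is a standard use of LP duality, developed for general matrices by Juditsky and Nemirovski \cite[Sec.~4.2]{jn}.
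Dual solutions built on trees, and weights that depend on the depth, also appear in the analysis of LP decoding \cite{kv,ads}.
Our contribution is the explicit choice of weights that gives (\ref{introbound}).
None of the cited results is needed in the proofs below.

\section{Notations and Preliminaries}\label{prelim}
Write $[n]\triangleq\{1,\ldots,n\}$.
For $K\subseteq[n]$, let $\bar K$ be its complement and $\vx_K$ the restriction of $\vx$ to $K$.
The real nullspace of $H$ is denoted by $Nullsp_{\mathbb{R}}(H)$.

Let $H=(H_{fj})\in\{0,1\}^{m\times n}$.
Its \emph{Tanner graph} $G_H$ has a \emph{check node} for each row $f$, a \emph{variable node} for each column $j$, and an edge between $f$ and $j$ when $H_{fj}=1$.
The \emph{girth} $g$ is the length of a shortest cycle of $G_H$.
We say that $H$ has \emph{uniform column weight} $\gamma$ if each variable node has exactly $\gamma$ neighbors.
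Distances are measured in $G_H$ and are infinite between different components.
Since $G_H$ is bipartite, finite distances from a variable node are even for variable nodes and odd for check nodes.

If each check node $f$ is given a real weight $a_f$, the weighted sum of the rows of $H$ is $\vh\triangleq\va^TH$.
Its entry $h_j$ is the total weight of the neighbors of $j$, and $\vh\vw=0$ for every $\vw\in Nullsp_{\mathbb{R}}(H)$.

\section{Main Results}\label{main}
The three theorems of this section are due to Liu and Xia, and we keep their numbering.
The proof of Theorem~\ref{thgirth} is the point of this paper and is independent of the other two.
For completeness, we first recall how a bound on single entries yields the $l_1/l_1$, $l_2/l_1$ and $l_\infty/l_1$ guarantees.
This argument is standard, cf.\ \cite[Prop.~1]{jn}.

\begin{Theorem}\label{threc}
Suppose that $C_0>0$ and that $\|\vw\|_\infty\le\|\vw\|_1/C_0$ for all $\vw\in Nullsp_{\mathbb{R}}(H)$.
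Let $\hat{\vx}$ solve (\ref{bp}) with $\vy=H\vx$, and let $K\subseteq[n]$ have size $k<C_0/2$.
Then for $p\in\{1,2,\infty\}$, with $1/\infty=0$,
\begin{equation}\label{rec}
\|\vx-\hat{\vx}\|_p\le\frac{2\,C_0^{1/p}}{C_0-2k}\,\|\vx_{\bar K}\|_1 .
\end{equation}
\end{Theorem}
\begin{IEEEproof}
The vector $\vw\triangleq\vx-\hat{\vx}$ lies in the nullspace, and
\[
\|\vx\|_1\ge\|\hat{\vx}\|_1\ge\|\vx_K\|_1-\|\vw_K\|_1+\|\vw_{\bar K}\|_1-\|\vx_{\bar K}\|_1 .
\]
Rearranging gives
\[
\|\vw\|_1\le2\|\vw_K\|_1+2\|\vx_{\bar K}\|_1\le\frac{2k}{C_0}\|\vw\|_1+2\|\vx_{\bar K}\|_1 ,
\]
which is (\ref{rec}) for $p=1$.
For the other two norms, use $\|\vw\|_\infty\le\|\vw\|_1/C_0$ and $\|\vw\|_2^2\le\|\vw\|_1\|\vw\|_\infty$.
\end{IEEEproof}

It remains to find $C_0$.
The next theorem, which includes girth $4$, shows the method with only two different weights.

\begin{Theorem}\label{thlambda}
Let $H$ be a binary matrix with uniform column weight $\gamma$, and let $\lambda\ge1$ be the largest inner product of two distinct columns.
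Then every $\vw\in Nullsp_{\mathbb{R}}(H)$ and every $i\in[n]$ satisfy
\[
|w_i|\le\frac{\|\vw\|_1}{C_0}\quad\mbox{with}\quad C_0\triangleq\frac{2\gamma}{\lambda}.
\]
\end{Theorem}
\begin{IEEEproof}
Give weight $C_0-1$ to the neighbors of $i$ and weight $-1$ to all other check nodes.
Then $h_i=\gamma(C_0-1)$.
If $j\ne i$ has $\mu\le\lambda$ neighbors in common with $i$, then $h_j=C_0\mu-\gamma\in[-\gamma,\gamma]$.
Thus $\vh\vw=0$ gives $(C_0-1)|w_i|\le\sum_{j\ne i}|w_j|$.
\end{IEEEproof}

For larger girth, we again put weights of absolute value $1$ on the check nodes far from $i$.
Moving inward, we alternate the signs and make each weight as large as the requirement $|h_j|\le\gamma$ for $j\neq i$ permits.

\begin{Theorem}\label{thgirth}
Let $H$ be a binary matrix with uniform column weight $\gamma\ge2$ and girth $g\ge6$, and let $t\triangleq\lfloor\frac{g-6}{4}\rfloor$.
Then every $\vw\in Nullsp_{\mathbb{R}}(H)$ and every $i\in[n]$ satisfy
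\begin{equation}\label{bound}
|w_i|\le\frac{\|\vw\|_1}{C_0}\quad\mbox{with}\quad C_0\triangleq2\sum_{u=0}^{t+1}(\gamma-1)^u .
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Put $r\triangleq t+1$, so that $4r<g$.
The numbers $c_u\triangleq2\sum_{s=0}^{r-u}(\gamma-1)^s-1$, $0\le u\le r$, satisfy
\[
c_0=C_0-1,\qquad c_{u-1}-(\gamma-1)c_u=\gamma,\qquad c_r=1 .
\]
For $0\le u\le r$, give weight $(-1)^uc_u$ to the check nodes at distance $2u+1$ from $i$.
Give weight $(-1)^r$ to all remaining check nodes.
Then $h_i=\gamma c_0$, and we claim that $h_j=\pm\gamma$ for all $j\ne i$.

If $j$ is at distance greater than $2r$ from $i$, this holds because its $\gamma$ neighbors all have weight $(-1)^r$.
Otherwise $j$ is at distance $2u$ with $1\le u\le r$.
Exactly one of its neighbors is at distance $2u-1$, since two different shortest paths from $i$ to $j$ would together contain a cycle of length at most $4u<g$.
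The other $\gamma-1$ neighbors are at distance $2u+1$, so
\[
h_j=(-1)^{u-1}\big[c_{u-1}-(\gamma-1)c_u\big]=\pm\gamma .
\]
Now $\vh\vw=0$ gives $(C_0-1)|w_i|\le\sum_{j\ne i}|w_j|$, which is (\ref{bound}).
\end{IEEEproof}

\begin{Remark}\label{compare}
The proof in \cite{lx} has three stages.
It shows that the positive and the negative entries of $\vw$ each carry half of $\|\vw\|_1$.
It computes the sum of $\vw$ over every level of a local tree by iterating the check equations.
It then adds up alternate levels and discards the entries of the wrong sign, in four cases given by the parities of $g/2$ and $t$, with an extra partial level when $g/2$ is even.
One can merge these cases, but the three stages remain.
The proof above works on the dual side and needs none of them.
It shares with \cite{lx} and with the tree bound \cite{tanner} the fact that short paths are unique.
Apart from that, it checks one identity for the numbers $c_u$, and $\vw$ enters only in its last line.
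\end{Remark}

\begin{Remark}\label{noise}
The same weights apply when $H\vw\ne\boldsymbol{0}$.
In Theorems~\ref{thlambda} and~\ref{thgirth} we have $\|\va\|_\infty=C_0-1$, because $\lambda\le\gamma$ in the first and $c_0>\cdots>c_r=1$ in the second.
So $|\vh\vw|\le(C_0-1)\|H\vw\|_1$.
Using this in place of $\vh\vw=0$, we get for every $\vw\in\mathbb{R}^n$
\begin{equation}\label{robust}
|w_i|\le\frac{\|\vw\|_1}{C_0}+\beta\,\|H\vw\|_1\quad\mbox{with}\quad\beta\triangleq\frac{1-1/C_0}{\gamma}.
\end{equation}
The $i$-th unit vector gives equality, so this $\beta$ cannot be lowered for any such $H$.
Inequalities of the form (\ref{robust}) are the basis of the guarantees for noisy measurements in \cite[Sec.~3]{lv}.
The coefficient obtained there in the setting of Theorem~\ref{thlambda} is $(1+1/C_0)\sqrt{n}/\sigma_{\min}$, where $\sigma_{\min}$ is the least nonzero singular value of $H$, and the girth case is treated by analogy.
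\end{Remark}

We close with two illustrations of the weights.

\begin{Example}
Let $\gamma=3$ and $g\in\{10,12\}$, so that $r=2$.
The check nodes at distance $1$ from $i$ have weight $13$, those at distance $3$ have weight $-5$, and all others have weight $1$.
The entries of $\vh$ are $39$ at $i$, $13-5-5=3$ at distance $2$, $-5+1+1=-3$ at distance $4$, and $3$ elsewhere.
Hence $13|w_i|\le\sum_{j\ne i}|w_j|$, in agreement with $C_0=2(1+2+4)=14$.
\end{Example}

\begin{Example}
The matrix of \cite[Ex.~2]{lx},
\[
H=\begin{pmatrix}
1&0&1&1&0&0\\
1&1&0&0&1&0\\
0&1&1&0&0&1\\
0&0&0&1&1&1
\end{pmatrix},
\]
has $\gamma=2$, $g=6$ and $C_0=4$.
For $i=1$ we get $\va=(3,3,-1,-1)^T$ and $\vh=(6,2,2,2,2,-2)$.
The proof of Theorem~\ref{thgirth} shows that equality holds in (\ref{bound}) exactly when the nonzero products $h_jw_j$, $j\ne i$, all have the same sign.
This happens for the nullspace vector $(1,0,-1,0,-1,1)^T$.
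\end{Example}

\section{Conclusion}\label{conclusion}
The girth bound of Liu and Xia follows from the fact that, for every position $i$, the row space of $H$ contains a vector equal to $C_0-1$ at $i$ and to $\pm1$ elsewhere.
The row weights that produce this vector depend only on the distance from $i$ and obey a first-order recurrence.
They give the bound, and with it the $l_1/l_1$, $l_2/l_1$ and $l_\infty/l_1$ guarantees for basis pursuit, under the original hypotheses and with the original constants.
They also give the extension (\ref{robust}) to arbitrary vectors.

\end{document}
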